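# A Short Proof of the Regret Bound for Latent Linear Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nelson et al. [2022] state a regret bound of the form $C\sqrt T+O(T^{2/5})$ for linear Thompson sampling run on the posterior beliefs of a hidden Markov model. We give a short, self-contained proof of the stronger bound $O(T^{1/3}\log^2T)$, for rewards of finite variance. The proof rests on the observation that the sampling distribution moves slowly in total variation. The original hypothesis, that the optimal action is chosen with probability at least $\pi_{\min}$, must be read conditionally on the history: we show that the theorem is false if the probability is averaged over past rewards. We also show that the conditional hypothesis holds with high probability, in the form we need, when the sampling variance is large.

## 1 INTRODUCTION

In a latent bandit, a hidden Markov chain generates both contexts and rewards. Latent linear Thompson sampling (L²TS) [Nelson et al., 2022] uses the posterior over the hidden state as the feature vector of linear Thompson sampling [Agrawal and Goyal, 2013]. For known model parameters, Nelson et al. state two theorems, which we call N1 and N2. Theorem N1 bounds the error in the reward estimates at rate $T^{-1/2}$. It is used to derive their main result, Theorem N2:

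$$\mathcal R(T)\le C_{\rm N}\sqrt T+O(T^{2/5}).\tag{1.1}$$

Here $C_{\rm N}\ge0$ is an explicit constant, determined by Eqs. (D.49) and (D.54) of their supplement.

We prove Eq. (1.1) with $C_{\rm N}=0$ and a smaller remainder. Second-moment bounds control the estimates, and one pointwise inequality converts them into regret. This replaces the original covariance expansions, optimized time cutoffs, entrywise eigenvalue bounds, Gaussian integrals for action probabilities, boundary expansions and failure-probability schedule.

**Scope.** Their Lemma C.6 assumes that the policy selects the optimal action with probability at least $\pi_{\min}$. If this is the probability given the history, we obtain Theorem N2 in full. Their Eq. (C.42) formalizes it more weakly, averaging over past rewards. We do not prove that version, because it is false (Proposition 5.1). Theorem N1, stated for arbitrary policies, is false under either reading (Proposition 5.2). The original variance calculations treat the actions as fixed, although past rewards correlate them with the hidden state. We therefore replace N1 by an estimate specific to L²TS, which has extra logarithms and non-explicit constants.

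**Related work.** The closest work is Li and Stoltz [2026], who emphasize this dependence between actions and hidden states. They give a direct LinUCB analysis when rewards are linear in the *belief*, which is how they read the model of Nelson et al. For rewards that depend on the *state*, they change to an algorithm that updates in stages and obtain $\tilde O(T^{7/8})$ regret, while also learning the hidden Markov model. Abélès et al. [2025] handle mixing noise by building a delay into LinUCB. These results do not imply Eq. (1.1). Our proof covers both reward models and leaves the algorithm unchanged.

Our tools have precedents. Comparing a slowly changing algorithm with its state one mixing time earlier is standard for dependent data [Agarwal and Duchi, 2013]. Lemma 3.1 follows the scheme of Boyen and Koller [1998], with variance in place of relative entropy, in the spirit of Kim and Mehta [2023]. Its one-step inequality is a case of Cohen et al. [1993]. Lemma 3.3 uses classical identities for recursive least squares [Lai and Wei, 1982]. The regret split in Section 4 is the usual margin argument [Audibert and Tsybakov, 2007]. We prove these ingredients below.

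## 2 PROBLEM SETTING AND RESULTS

### 2.1 PRELIMINARIES

The hidden state $z_t\in\{1,\dots,Z\}$ is a Markov chain with transition probabilities $\phi_{j,i}=\mathbb P(z_{t+1}=j\mid z_t=i)$, unaffected by actions. In round $t$ the learner sees a context $x_t\sim p(\cdot\mid z_t)$ and picks one of $K\ge2$ actions. It receives $r_t\sim p(\cdot\mid z_t,a_t)$, which has mean $\mu^{(a_t)}_{z_t}$ and finite variance. The belief vector is $p_t=\mathbb P(z_t=\cdot\mid x_{1:t})$.

Given $\lambda_\mu,\tilde\sigma>0$, L²TS maintains

$$B_t^{(a)}=\lambda_\mu I+\sum_{s\le t}\mathbf 1(a_s=a)p_sp_s^\top,\qquad \hat\mu_t^{(a)}=(B_t^{(a)})^{-1}\sum_{s\le t}\mathbf 1(a_s=a)p_sr_s,$$

$$Q_t=\bigotimes_a\mathcal N\big(\hat\mu_t^{(a)},\tilde\sigma^2(B_t^{(a)})^{-1}\big).$$

It draws $\theta_t\sim Q_{t-1}$ using fresh randomness and plays $a_t=\arg\max_a p_t^\top\theta_t^{(a)}$. With $a_t^\star=\arg\max_a p_t^\top\mu^{(a)}$, the regret is

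$$\ell_t=p_t^\top\big(\mu^{(a_t^\star)}-\mu^{(a_t)}\big),\qquad \mathcal R(T)=\mathbb E\sum_{t\le T}\ell_t .$$

Let $G_a(p)=\min_{a'\ne a}p^\top(\mu^{(a)}-\mu^{(a')})$. Then $\Delta_t=G_{a_t^\star}(p_t)$ is the gap between the two best actions.

We write $\mathcal F_t$ for the full history through round $t$, including hidden states. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. Constants $C$ may change from line to line. They depend only on the instance, $\lambda_\mu$ and $\max(1,1/\tilde\sigma)$. Constants hidden in $O(\cdot)$ may also depend on $\tilde\sigma$ and $\pi_{\min}$.

### 2.2 ASSUMPTIONS

**Assumption 1.** *The minimal mixing rate $\gamma=\min_{i,i'}\sum_j\min(\phi_{j,i},\phi_{j,i'})$ is positive.*

**Assumption 2.** *There is $\lambda_{\min}>0$ such that, for every $a$, the least eigenvalue of $\frac1T\sum_{t\le T}\mathbb E[\mathbf 1(a_t^\star=a)p_tp_t^\top]$ has lower limit at least $\lambda_{\min}$ as $T\to\infty$.*

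**Assumption 3.** *There is $L>0$ such that $\mathbb P(\Delta_t\le\epsilon)\le L\epsilon$ whenever $\epsilon\ge t^{-1/3}$.*

The first two assumptions are needed for $C_{\rm N}$ to be defined. For the third, Nelson et al. assume finite densities of beliefs at the decision boundaries. Their Eqs. (D.36)–(D.37) expand about those boundaries, with a remainder that is treated as uniform in $t$. Assumption 3 is a weaker consequence of that uniform expansion. We do not need the chain to start in equilibrium.

We express the remaining hypothesis as an event. Fix $\pi_{\min}\in(0,1]$, and set $\epsilon_0=\lambda_{\min}/(8L)$ and $b=\pi_{\min}\lambda_{\min}/4$. Define

$$A_T=\big\{\mathbb P(a_t=a_t^\star\mid\mathcal F_{t-1},x_t)\ge\pi_{\min}\text{ at every }t\le T\text{ with }\Delta_t>\epsilon_0\big\}.$$

### 2.3 RESULTS

All three theorems concern L²TS under Assumptions 1–3.

**Theorem 1.** *There are a constant $T_0$ and $\mathcal F_T$-measurable variables $W_T\ge0$, with $\mathbb EW_T^2\le CT\log^3T$ for $T\ge2$, such that the following holds. For $T\ge T_0$, on $A_T\cap\{W_T\le bT\}$,*

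$$B_T^{(a)}\succcurlyeq bT\,I\quad\text{and}\quad|\hat\mu_T^{(a)}-\mu^{(a)}|\le\frac{W_T}{bT}\qquad\text{for all }a.$$

**Theorem 2.** *We have*

$$\mathbb E\Big[\mathbf 1(A_T)\sum_{t\le T}\ell_t\Big]=O(T^{1/3}\log^2T).$$

*In particular, if the optimal action is always selected with conditional probability at least $\pi_{\min}$, then $\mathcal R(T)=O(T^{1/3}\log^2T)$, and Eq. (1.1) holds.*

Requiring $A_T$ almost surely is very restrictive, since unlucky rewards can mislead Thompson sampling. This is why we state the bound on an event. The next result, which is not needed for Theorem 2, shows that the event can be made likely.

**Theorem 3.** *For $\pi_{\min}=7^{-K}$, we have $\mathbb P(\bigcap_TA_T)\to1$ as $\tilde\sigma\to\infty$.*

## 3 DERIVATION OF THEOREM 1

In this section we fix an action $a$ and drop its superscript where possible. The estimator error is

$$\hat\mu_T-\mu=B_T^{-1}(g_T-\lambda_\mu\mu),\qquad g_T=\sum_{t\le T}\mathbf 1(a_t=a)\,p_t\,(r_t-p_t^\top\mu).\tag{3.1}$$

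Let $\pi_s(p)$ be the probability that a sample from $Q_s$ selects $a$ at belief $p$. The argument has three steps:

- Section 3.1 shows that the hidden Markov model forgets its past within $O(\log T)$ rounds.
- Section 3.2 shows that $Q_t$ changes little over such periods, and deduces a bound on $g_T$.
- Section 3.3 bounds $B_T$ from below and completes the proof.

### 3.1 FORGETTING OF THE PAST

For $s\le t$, let $p_{s,t}=\mathbb P(z_t=\cdot\mid\mathcal F_s,x_{1:t})$. By the Markov property, this is a function of $(z_s,x_{s+1:t})$.

**Lemma 3.1.** *For $1\le s\le t$ and square-integrable, $\mathcal F_s$-measurable $Y$,*

$$\big\|\mathbb E[Y\mid z_t,x_{1:t}]-\mathbb E[Y\mid x_{1:t}]\big\|\le(1-\gamma)^{(t-s)/2}\|Y\|.\tag{3.2}$$

*Consequently, $\mathbb E|p_{s,t}-p_t|_1\le Z(1-\gamma)^{(t-s)/2}$.*

*Proof.* Let $z$ have any law and let $z'$ be its successor. The operator $\Gamma f=\mathbb E[\,\mathbb E[f(z)\mid z']\mid z]$ is self-adjoint and fixes constants. The inner expectation does not increase the oscillation $\max f-\min f$, and the outer one multiplies it by at most $1-\gamma$. Hence the eigenvalues of $\Gamma$ on centered functions are at most $1-\gamma$. This gives $\operatorname{Var}\mathbb E[f(z)\mid z']\le(1-\gamma)\operatorname{Var}f(z)$.

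It suffices to treat scalar $Y$. Put $m_t=\mathbb E[Y\mid z_t,x_{1:t}]$. The Markov property gives $m_{t+1}=\mathbb E[m_t\mid z_{t+1},x_{1:t}]$. Since further conditioning reduces expected variance,

$$\mathbb E\operatorname{Var}(m_{t+1}\mid x_{1:t+1})\le\mathbb E\operatorname{Var}(m_{t+1}\mid x_{1:t})\le(1-\gamma)\,\mathbb E\operatorname{Var}(m_t\mid x_{1:t}).$$

Iterating proves Eq. (3.2). Finally,

$$\mathbb E|p_{s,t}-p_t|_1=\sum_i\mathbb E\big|\mathbb P(z_s=i\mid z_t,x_{1:t})-\mathbb P(z_s=i\mid x_{1:t})\big|,$$

because both sides are the expected $1$-norm distance between the joint law of $(z_s,z_t)$ given $x_{1:t}$ and the product of its marginals. Apply Eq. (3.2) to each $Y=\mathbf 1(z_s=i)$. □

Now fix $T\ge2$ and set $\tau=\lceil4\gamma^{-1}\log T\rceil$. Since $|p-p'|^2\le2|p-p'|_1$ for probability vectors,

$$\|p_{t-\tau,t}-p_t\|\le C/T\qquad(t>\tau).\tag{3.3}$$

**Lemma 3.2.** *Suppose that, for $k<t\le T$, $Y_t$ is $\mathcal F_t$-measurable, $\|Y_t\|\le C$ and $\|\mathbb E[Y_t\mid\mathcal F_{t-k}]\|\le C/T$. Then $\|\sum_{k<t\le T}Y_t\|\le C+C\sqrt{2kT}$.*

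*Proof.* The conditional means contribute at most $C$. The differences $Y_t-\mathbb E[Y_t\mid\mathcal F_{t-k}]$ have norm at most $C$ and are orthogonal when their indices differ by $k$ or more. □

### 3.2 BOUND ON THE ERROR VECTOR

Let $\Lambda_T=\sum_{t\le T}\mathrm{TV}(Q_{t-1},Q_t)$ be the total variation distance travelled by the sampling distribution.

**Lemma 3.3.** $\|\Lambda_T\|\le C\sqrt{T\log T}$.

*Proof.* Round $t$ changes only the factor of the played action. For that action, put

$$w_t=p_t^\top B_{t-1}^{-1}p_t,\qquad d_t=r_t-p_t^\top\hat\mu_{t-1},\qquad y_t=\frac{d_t^2}{1+w_t}.$$

The rank-one update gives $\hat\mu_t-\hat\mu_{t-1}=d_tB_t^{-1}p_t$ and $p_t^\top B_t^{-1}p_t=w_t/(1+w_t)$, as well as

$$\log\det B_t-\log\det B_{t-1}=\log(1+w_t),\qquad \hat\mu_t^\top B_t\hat\mu_t-\hat\mu_{t-1}^\top B_{t-1}\hat\mu_{t-1}=r_t^2-y_t.$$

Both identities telescope for each action. As $w_t\le1/\lambda_\mu$, they yield $\sum_{t\le T}w_t\le C\log T$ and $\sum_{t\le T}y_t\le\sum_{t\le T}r_t^2$. Pinsker's inequality and the formula for Gaussian relative entropy give

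$$4\,\mathrm{TV}(Q_{t-1},Q_t)^2\le2D_{KL}[Q_{t-1}\|Q_t]=w_t-\log(1+w_t)+\frac{w_ty_t}{\tilde\sigma^2}\le Cw_t(1+y_t).$$

By Cauchy–Schwarz, $\Lambda_T^2\le C\log T\sum_{t\le T}(1+r_t^2)$. Take expectations. □

**Lemma 3.4.** $\|g_T\|^2\le CT\log^3T$.

*Proof.* Let $\xi_t=\mu_{z_t}-p_t^\top\mu$, which is bounded. For $t>\tau$, write the $t$-th term of $g_T$ as $V_t+Y_t$, where

$$V_t=\big(\pi_{t-1}(p_t)-\pi_{t-\tau}(p_t)\big)\,p_t\xi_t .$$

For every $p$ we have $|\pi_s(p)-\pi_{s-1}(p)|\le\mathrm{TV}(Q_{s-1},Q_s)$. Therefore $\sum_{\tau<t\le T}|V_t|\le C\tau\Lambda_T$.

The remaining part satisfies $\|Y_t\|\le C$ and $\mathbb E[Y_t\mid\mathcal F_{t-1},z_t,x_t]=\pi_{t-\tau}(p_t)p_t\xi_t$. The coefficient of $\xi_t$ is determined by $\mathcal F_{t-\tau}$ and the contexts, so

$$\mathbb E[Y_t\mid\mathcal F_{t-\tau},x_{1:t}]=\pi_{t-\tau}(p_t)\,p_t\,(p_{t-\tau,t}-p_t)^\top\mu .$$

By Eq. (3.3), Lemma 3.2 applies with $k=\tau$. Including the first $\tau$ terms, we get $\|g_T\|\le C(\tau+\sqrt{\tau T}+\tau\|\Lambda_T\|)$. Lemma 3.3 completes the proof. □

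If rewards are instead $p_t^\top\mu^{(a_t)}$ plus conditionally centered noise of bounded variance, then $g_T$ is a martingale and Lemma 3.4 is immediate. The remaining proofs of Theorems 1–3 are unchanged.

### 3.3 BOUND ON THE DESIGN MATRIX AND THE ESTIMATES

Define the bounded Lipschitz function

$$H(p)=\min\big\{1,\,(G_a(p)/\epsilon_0-1)_+\big\}\,pp^\top$$

on the simplex. It vanishes when $G_a(p)\le\epsilon_0$ and equals $pp^\top$ when $G_a(p)\ge2\epsilon_0$. Put

$$D_T=\Big|\sum_{t\le T}\big(H(p_t)-\mathbb EH(p_t)\big)\Big|+\Big|\sum_{t\le T}\big(\mathbf 1(a_t=a)-\pi_{t-1}(p_t)\big)H(p_t)\Big| .$$

**Lemma 3.5.** *We have $\|D_T\|^2\le CT\log T$. There is also $T_0$, depending only on the instance, such that $B_T\succcurlyeq(2bT-D_T)I$ on $A_T$ for $T\ge T_0$.*

*Proof.* The second sum in $D_T$ is a martingale with bounded increments. For the first, take $t>2\tau$. By Eq. (3.3), replacing $H(p_t)$ with $H(p_{t-\tau,t})$ costs $C/T$ in norm. The conditional mean of the replacement given $\mathcal F_{t-\tau}$ is a bounded function of $z_{t-\tau}$. Its conditional mean given $\mathcal F_{t-2\tau}$ is therefore within $C(1-\gamma)^\tau\le C/T$ of its expectation. So Lemma 3.2 applies to $H(p_t)-\mathbb EH(p_t)$ with $k=2\tau$. The initial terms contribute at most $C\min(T,2\tau)$, and the moment bound follows.

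Next,

$$\mathbb EH(p_t)\succcurlyeq\mathbb E[\mathbf 1(a_t^\star=a)p_tp_t^\top]-\mathbb P(\Delta_t\le2\epsilon_0)I.$$

The last probability is at most $\lambda_{\min}/4$ for large $t$, by Assumption 3. Assumption 2 then gives $\sum_{t\le T}\mathbb EH(p_t)\succcurlyeq\frac12\lambda_{\min}T\,I$ for $T\ge T_0$. On $A_T$ we have $\pi_{t-1}(p_t)\ge\pi_{\min}$ whenever $H(p_t)\ne0$. Hence

$$B_T\succcurlyeq\sum_{t\le T}\mathbf 1(a_t=a)H(p_t)\succcurlyeq\pi_{\min}\sum_{t\le T}\mathbb EH(p_t)-D_TI\succcurlyeq(2bT-D_T)I.\qquad\square$$

*Proof of Theorem 1.* Take

$$W_T=\sum_a\big(|g_T^{(a)}-\lambda_\mu\mu^{(a)}|+D_T^{(a)}\big).\tag{3.4}$$

Lemmas 3.4 and 3.5 give the moment bound and the matrix bound. Eq. (3.1) then gives the error bound. □

## 4 DERIVATION OF THEOREM 2

A small positive loss requires a small gap, and a large loss requires an inaccurate sample. We separate the two cases pointwise, so no independence between the sample and the belief is needed.

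*Proof of Theorem 2.* Let $\max(T_0,3)\le t<T$. Put $E_t=A_t\cap\{W_t\le bt\}\in\mathcal F_t$ and $e_t=\max_a|\theta_{t+1}^{(a)}-\mu^{(a)}|$. Since $\theta_{t+1}\sim Q_t$, Theorem 1 gives

$$\mathbb E[e_t^2\mathbf 1(E_t)]\le K\Big(\frac{Z\tilde\sigma^2}{bt}+\frac{\mathbb EW_t^2}{b^2t^2}\Big)=O\Big(\frac{\log^3t}{t}\Big),\qquad\mathbb P(W_t>bt)=O\Big(\frac{\log^3t}{t}\Big).$$

The played action maximizes the sampled reward, so $\ell_{t+1}\le2e_t$. If $\ell_{t+1}>\epsilon$, this implies $\ell_{t+1}\le4e_t^2/\epsilon$. If $0<\ell_{t+1}\le\epsilon$, then $\Delta_{t+1}\le\epsilon$. Since losses are bounded and $A_T\subseteq A_t$,

$$\ell_{t+1}\mathbf 1(A_T)\le\epsilon\,\mathbf 1(\Delta_{t+1}\le\epsilon)+\frac{4e_t^2}{\epsilon}\mathbf 1(E_t)+C\,\mathbf 1(W_t>bt).\tag{4.1}$$

Choose $\epsilon=t^{-1/3}\log t$. By Assumption 3, the right side has expectation $O(t^{-2/3}\log^2t)$. Summing over $t$ proves the theorem. □

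## 5 THE OPTIMAL-ACTION HYPOTHESIS

The proof of the regret bound is complete. In this section we show that its hypothesis can be met with high probability, and that the broader statements discussed in Section 1 fail. Throughout, $s_t^{(a)}(p)=\tilde\sigma\,(p^\top(B_t^{(a)})^{-1}p)^{1/2}$ is the standard deviation of the score $p^\top\theta^{(a)}$ under $Q_t$.

### 5.1 BROAD SAMPLING DISTRIBUTIONS

A large variance secures the hypothesis in early rounds, and accurate estimates sustain it afterwards. The induction resembles the analysis of greedy algorithms by Bastani et al. [2021].

*Proof of Theorem 3.* Fix $\delta>0$, let $\tilde\sigma\ge1$, and put $c=b\min(1,\epsilon_0/2)$. By Eq. (3.4), $|W_t-W_{t-1}|\le C(1+|r_t|)$. Thus, for $k\ge2$, the maximum of $W_t$ over $k^2\le t<(k+1)^2$ has second moment at most $Ck^2\log^3k$. It exceeds $ck^2$ with probability at most $Cc^{-2}k^{-2}\log^3k$, which is summable.

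Hence there is $n\ge T_0$, independent of $\tilde\sigma$, such that $W_t\le ct$ for all $t\ge n$ with probability at least $1-\delta/2$. For large $\tilde\sigma$, Markov's inequality also gives $\max_{t<n}W_t\le\tilde\sigma\sqrt{\lambda_\mu}$ with probability at least $1-\delta/2$.

On these two events we prove $A_t$ by induction, starting from the trivial $A_0$. Given $A_t$, every action $a$ and belief $p$ satisfy

$$|p^\top(\hat\mu_t^{(a)}-\mu^{(a)})|\le\epsilon_0/2+s_t^{(a)}(p).$$

For $t<n$ this follows from Eq. (3.1) and Cauchy–Schwarz. For $t\ge n$ it follows from Theorem 1. If $\Delta_{t+1}>\epsilon_0$, the optimal action therefore wins whenever its score is at least one standard deviation above its mean and every other score is at least one below. These $K$ events are conditionally independent, each with probability greater than $1/7$. So $A_{t+1}$ holds. □

### 5.2 COUNTEREXAMPLES

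Both examples have $Z=K=2$, a uniform initial state, $\mu^{(1)}=(1,0)$ and $\mu^{(2)}=(0,1)$. The contexts $j\in\{1,2,3,4\}$ have probabilities $p(j\mid1)=j/10$ and $p(j\mid2)=(5-j)/10$.

The first example uses the known fragility of bandit algorithms under misspecified reward tails [Fan and Glynn, 2021].

**Proposition 5.1.** *There is an instance satisfying Assumptions 1–3 on which, for any $\lambda_\mu,\tilde\sigma>0$, L²TS satisfies $\inf_{t,x_{1:t}}\mathbb P(a_t=a_t^\star\mid x_{1:t})>0$ and yet $\mathcal R(T)=\Omega(T/\log^{3/2}T)$.*

*Proof.* Let the states be independent and uniform. Let the reward noise be Student's $t$ with three degrees of freedom, which has finite variance. Then $p_t=v_{x_t}$ with $v_j=(j/5,1-j/5)$, and $\Delta_t\ge1/5$. Each action is optimal at two linearly independent beliefs, so Assumptions 1–3 hold.

Condition on the contexts. For each pair $(a,j)$, draw in advance the successive residuals $r_t-v_j^\top\mu^{(a)}$ for rounds with $(a_t,x_t)=(a,j)$. They form independent i.i.d. centered sequences, with partial sums $S_n^{a,j}$. Draw the standard normal variables behind the scores independently as well. By the strong law, for each $\kappa>0$ there is $M$ such that each event

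$$\mathcal S_a=\{|S_n^{a,j}|\le\kappa n+M\text{ for all }n,j\}$$

has probability at least $1/2$.

For $B=\lambda_\mu I+\sum_jn_jv_jv_j^\top$, direct calculation with $2\times2$ matrices gives

$$|\operatorname{adj}(B)v_j|\le\lambda_\mu+\sum_{i\ne j}n_i,\qquad \det B\ge C^{-1}n_j\Big(\lambda_\mu+\sum_{i\ne j}n_i\Big).$$

Hence $n_j|B^{-1}v_j|\le C$. In Eq. (3.1), split each $S^{a,j}_{n_j}$ into parts bounded by $\kappa n_j$ and $M$. For small $\kappa$ and a suitable constant $M'$, we obtain on $\mathcal S_a$

$$|v_j^\top(\hat\mu_t^{(a)}-\mu^{(a)})|\le1/20+M's_t^{(a)}(v_j)\qquad\text{for all }t,j.\tag{5.1}$$

As in the preceding proof, this gives $\mathbb P(a_t=a_t^\star\mid x_{1:t})\ge\frac14\mathbb P(\mathcal N(0,1)>M')^2$.

For the regret, fix a large constant $D$ and consider four events:

1. Action 1 is played in the first round.
2. The first residual for $(1,x_1)$ is below $-1-D\sqrt{\log T}$.
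3. The event $\mathcal S_2$ holds.
4. All standardized scores in rounds $2,\dots,T$ have absolute value at most $3\sqrt{\log T}$.

They are independent given the contexts, and their intersection has probability $\Omega(\log^{-3/2}T)$. On it, Eq. (5.1) keeps the score of action 2 above $-O(\sqrt{\log T})$. Since $v_i^\top v_j\ge8/25$, the score of action 1 stays below

$$-\frac{8D\sqrt{\log T}}{25(1+\lambda_\mu)}+O(\sqrt{\log T})$$

until it is played again. The implied constants do not depend on $D$. For large $D$, action 1 is therefore not played again by time $T$. Every later round with $x_t\ge3$ costs at least $1/5$. Averaging over contexts proves the claim. □

**Proposition 5.2.** *There are an instance satisfying Assumptions 1–3 and a policy that always plays $a_t^\star$ with conditional probability at least $1/2$, for which $\hat\mu_T^{(1)}$ does not converge in probability to $\mu^{(1)}$.*

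*Proof.* Let the chain keep its state with probability $0.55$. The posterior odds of state 1 are $x_t/(5-x_t)$ times a factor in $[9/11,11/9]$. The four resulting intervals are disjoint and exclude 1, so Assumptions 1–3 hold.

Take $r_t=\mathbf 1(a_t=z_t)$, which reveals $z_t$. For $t\ge2$, let a fair coin choose between playing $a_t^\star$ and playing $z_{t-1}$. Play $a_1^\star$ in the first round. The coordinate sum of the $t$-th term of $g_T^{(1)}$ then has expectation

$$\tfrac12\,\mathbb E\operatorname{Cov}\big(\mathbf 1(z_{t-1}=1),\mathbf 1(z_t=1)\mid x_{1:t}\big)\qquad(t\ge2).$$

This covariance is the determinant of the conditional joint probability table, whose entries are proportional to $p_{t-1}(i)\phi_{j,i}p(x_t\mid j)$. All beliefs and likelihoods are bounded below and $\det\phi=0.1$. The covariance is thus bounded below by a positive constant.

It follows that the bounded variables $g_T^{(1)}/T$ do not tend to zero in probability. Since $B_T^{(1)}/T$ is bounded, Eq. (3.1) rules out consistency. □

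### 5.3 POLICIES THAT IGNORE REWARDS

Without reward feedback, Lemma 3.1 recovers the variance bound behind Theorem N1 (Eq. (C.34) of Nelson et al.), with a smaller constant and no logarithms.

**Proposition 5.3.** *Suppose the chain is in equilibrium and $a_t$ is a function of $x_{1:t}$ and an independent random seed. With $\sigma_{\rm eq}^2=\max_a\sum_z\mathbb P(z_1=z)\operatorname{Var}[r\mid z,a]$,*

$$\mathbb E|g_T^{(a)}|^2\le T\big(\sigma_{\rm eq}^2+|\mu^{(a)}|_1^2/\gamma\big).$$

*Proof.* Fix the seed and put $Y_t=\mathbf 1(a_t=a)p_t\xi_t$. Given all states and contexts, $g_T-\sum_tY_t$ is a sum of independent centered terms. It contributes at most $T\sigma_{\rm eq}^2$.

Each $Y_t$ is a function of $(z_t,x_{1:t})$, is centered given $x_{1:t}$, and has $\|Y_t\|\le|\mu|_1/2$. With $q=\sqrt{1-\gamma}$, Eq. (3.2) gives $|\mathbb E\,Y_s^\top Y_t|\le q^{|t-s|}|\mu|_1^2/4$. Sum over $s,t$ and use $(1+q)/(1-q)\le4/\gamma$. □
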